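\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Grassmann interpolation errors in local coordinates:\\
a short proof and the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen and Zimmermann proved that interpolation in a maximum-volume chart of
the Grassmann manifold retains the order of the underlying Euclidean scheme.
More precisely, under the canonical metric, a small coordinate error of
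Frobenius norm $\varepsilon$ causes a Riemannian error of at most
$\arcsin(M\varepsilon)$, where $M\le\sqrt{5/2}+1$ is a condition number of the
parameterization. Their proof combines an estimate of the differential, a
curvature bound for geodesics and a comparison of chords with arcs.

We give a proof of a few lines that needs none of these. It rests on one
identity for orthogonal projectors and on the definition of the Riemannian
distance. For any two points in the same chart, close or not, it yields the
stronger bound $M\varepsilon$ with $M\le1$. The constant $1$ is best possible.
\end{abstract}

\noindent\textbf{Keywords:} Grassmann manifold, interpolation error, local
coordinates, orthogonal projectors

\noindent\textbf{MSC Classification:} 15B10, 53C30, 65D05, 65F99

\section{Introduction}

Subspaces that depend on a parameter are a common type of data in Riemannian
computing, notably in parametric model reduction. They are points on the
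Grassmann manifold $\Gr(n,p)$, which is not a vector space. To interpolate
them, one passes to a coordinate chart, interpolates the coordinates, and
returns to the manifold. This note concerns the effect of the last step on the
error.

Jensen and Zimmermann \cite{JZ25} represent subspaces by orthogonal projectors
and return to the manifold by the classical parameterization
\cite[Appendix C.4]{HM94}
\begin{equation}\label{eq:phi}
  \varphi:\R^{(n-p)\times p}\to\Gr(n,p),\qquad
  \varphi(B)=\begin{pmatrix}I_p\\B\end{pmatrix}(I_p+B^TB)^{-1}
  \begin{pmatrix}I_p&B^T\end{pmatrix}.
\end{equation}
Their maximum-volume coordinates differ from these by a permutation of the
axes of $\R^n$. Let $B$ be the exact and $\tilde B$ the interpolated coordinate
matrix, put $P=\varphi(B)$ and $\tilde P=\varphi(\tilde B)$, and let
\begin{equation}\label{eq:M}
  M=\max_{t\in[0,1]}\cond_0\bigl(\varphi,B+t(\tilde B-B)\bigr)
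\end{equation}
be the largest condition number of $\varphi$ on the connecting segment. Their
main error theorem \cite[Theorem 2]{JZ25} states that $M\le\sqrt{5/2}+1$ and
that
\begin{equation}\label{eq:JZ}
  \dist(P,\tilde P)\le\arcsin\bigl(M\normF{B-\tilde B}\bigr)
  =M\normF{B-\tilde B}+\mathcal O\bigl(\normF{B-\tilde B}^3\bigr)
\end{equation}
whenever $\normF{B-\tilde B}<1/M$ and $\dist(P,\tilde P)<\pi/2$.

\paragraph{Original contribution}
We give a short, self-contained proof of this theorem in the stronger form
\[
  \dist(P,\tilde P)\le M\normF{B-\tilde B},\qquad M\le 1,
  \qquad\text{for all }B,\tilde B\in\R^{(n-p)\times p}.
\]
There are two steps. First, a shear of $\R^n$ carries the range of $P$ to the
range of $\tilde P$. This gives $M\le1$ without differentiating
\eqref{eq:phi} and without any matrix decomposition. Second, any connecting
curve bounds the distance from above, so we may use the image of the straight
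segment and need not study geodesics.

Two supplements, which the proof does not use, give the exact condition number
of $\varphi$ and a short proof of the other theorem of \cite{JZ25}, the
retraction property.

\paragraph{State of the art and related work}
The following results are closest to ours.
\begin{enumerate}
\item The proof of \eqref{eq:JZ} in \cite{JZ25} has three ingredients. The
differential of $\varphi$ is computed and its three terms are estimated by
singular values (Lemma 4 there). Geodesics, written as matrix exponentials,
are shown to have Euclidean curvature at most $2$ (Lemma 5). A chord--arc
inequality from \cite{AEM07} (Lemma 1) then converts Euclidean into Riemannian
distances. The same authors follow this plan on the Stiefel manifold in
\cite[Section 3.2]{JZ26}.

\item Niu et al.\ \cite[Section 5.1]{Niu26} estimate the error of the
reconstructed projector, and observe that coordinate errors are not amplified
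beyond a factor $\sqrt2$ that comes from the projector representation. They
split the differential into a principal part and a remainder, bound both, and
integrate along the segment.

\item The inequality in Lemma~\ref{lem:shear} below is known in matrix
perturbation theory. It is a special case of Sun's Frobenius norm bound for the
projectors onto the ranges of two matrices of equal rank; see \cite{Xu20} for
that bound and refinements. Placing a perturbation between two projectors is a
standard device in that field \cite{SS90}. The operator norm analogue for
graphs is in \cite[Chapter IV, \S2]{Kato76}.

\item The expression of the canonical metric in the coordinates
\eqref{eq:phi} is classical \cite{Wong67}, and $M\le1$ can also be read off
from it. Our proof does not need this formula. We recover it afterwards as a
limit, see \eqref{eq:metric}.
\end{enumerate}
Thus the tools are old. Our contribution is to show that a one-line projector
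identity, proved below, and a length estimate replace all three lemmas behind
\eqref{eq:JZ}, remove both hypotheses and give the optimal constant.

\paragraph{Organisation of the paper}
Section~\ref{sec:background} fixes the definitions. The complete proof of the
error theorem is in Sections~\ref{sec:euclid} and~\ref{sec:manifold}, and the
supplements are in Sections~\ref{sec:cond} and~\ref{sec:retraction}.
Section~\ref{sec:summary} concludes.

\paragraph{Notation}
Throughout, $1\le p<n$, and $n\times n$ matrices are partitioned according to
$n=p+(n-p)$.

\medskip
{\small
\begin{tabular}{@{}ll@{}}
Symbol & meaning\\
\midrule
$I$, $I_k$ & identity matrices of order $n$ and $k$\\
$\sym(n)$ & real symmetric $n\times n$ matrices\\
$\normF{X}$ & Frobenius norm, $\normF{X}^2=\tr(X^TX)$\\
$\|X\|_0$ & canonical norm on $\sym(n)$, $\|X\|_0^2=\frac12\tr(X^TX)$\\
$\cond_0(\varphi,B)$ & absolute condition number,
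  $\max_{\normF{\Delta}=1}\|d\varphi_B(\Delta)\|_0$
\end{tabular}}

\section{Background}\label{sec:background}

We use the conventions of \cite{JZ25}; see \cite{BZA24} for a survey. The
Grassmann manifold is the embedded submanifold
\[
  \Gr(n,p)=\{P\in\sym(n)\mid P^2=P,\ \rank P=p\}
\]
of $\sym(n)$, and its canonical metric is the one induced by $\|\cdot\|_0$. By
definition, $\dist(P,\tilde P)$ is the infimum of the lengths
$\int_0^1\|\dot c(t)\|_0\,dt$ of piecewise smooth curves
$c:[0,1]\to\Gr(n,p)$ from $P$ to $\tilde P$.

The map \eqref{eq:phi} is smooth on all of $\R^{(n-p)\times p}$, since
$I_p+B^TB$ is positive definite. Its value $\varphi(B)$ is the orthogonal
projector onto the column span of
$\left(\begin{smallmatrix}I_p\\B\end{smallmatrix}\right)$. Every
$P\in\Gr(n,p)$ has trace $p$. By Pythagoras' theorem, multiplying a matrix on
either side by an orthogonal projector does not increase its Frobenius norm.

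\section{Interpolation errors in local Grassmann coordinates}

\subsection{From coordinate distances to Euclidean distances}\label{sec:euclid}

We first compare two projectors in the ambient space.

\begin{lemma}\label{lem:shear}
Let $B,\tilde B\in\R^{(n-p)\times p}$, $P=\varphi(B)$,
$\tilde P=\varphi(\tilde B)$ and
$N=\left(\begin{smallmatrix}0&0\\\tilde B-B&0\end{smallmatrix}\right)
\in\R^{n\times n}$. Then
\begin{equation}\label{eq:shear}
  \|P-\tilde P\|_0=\normF{(I-\tilde P)NP}\le\normF{B-\tilde B}.
\end{equation}
\end{lemma}

\begin{proof}
Since $(I+N)\left(\begin{smallmatrix}I_p\\B\end{smallmatrix}\right)
=\left(\begin{smallmatrix}I_p\\\tilde B\end{smallmatrix}\right)$, the shear
$I+N$ maps the range of $P$ to that of $\tilde P$. Hence
$(I-\tilde P)(I+N)P=0$, and so
\[
  \|P-\tilde P\|_0^2=p-\tr(\tilde PP)=\normF{(I-\tilde P)P}^2
  =\normF{(I-\tilde P)NP}^2\le\normF{N}^2=\normF{B-\tilde B}^2.\qedhere
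\]
\end{proof}

\subsection{From coordinate distances to manifold distances}\label{sec:manifold}

The error theorem now follows from the definition of the distance.

\begin{theorem}\label{thm:main}
Let $B,\tilde B\in\R^{(n-p)\times p}$ be arbitrary, let $P=\varphi(B)$,
$\tilde P=\varphi(\tilde B)$, and let $M$ be as in \eqref{eq:M}. Then
\begin{equation}\label{eq:main}
  M\le1\qquad\text{and}\qquad\dist(P,\tilde P)\le M\normF{B-\tilde B}.
\end{equation}
In particular, \eqref{eq:JZ} holds whenever $M\normF{B-\tilde B}\le1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shear}, the smooth map $\varphi$ is $1$-Lipschitz from
$\normF{\cdot}$ to $\|\cdot\|_0$. Its differential therefore has norm at most
$1$ everywhere, and $M\le1$. The curve $c(t)=\varphi(B+t(\tilde B-B))$ joins
$P$ to $\tilde P$ within $\Gr(n,p)$, so by the chain rule and \eqref{eq:M},
\[
  \dist(P,\tilde P)\le\int_0^1\|\dot c(t)\|_0\,dt\le M\normF{B-\tilde B}.
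\]
Finally, $x\le\arcsin x=x+\mathcal O(x^3)$ on $[0,1]$ gives \eqref{eq:JZ}.
\end{proof}

\begin{remark}
In \cite[Lemma 4]{JZ25}, the letter $M$ also denotes
$\sup_B\cond_0(\varphi,B)$. The theorem and its proof hold verbatim with this
meaning. The pointwise bound on $\cond_0(\varphi,B)$ in that lemma is $1$ plus
a nonnegative term, so it follows as well.

For orthogonal $Q\in\R^{n\times n}$, the map $P\mapsto QPQ^T$ preserves
$\Gr(n,p)$ and $\|\cdot\|_0$. Hence Theorem~\ref{thm:main} applies to each
parameterization $\varphi^Q(B)=Q\varphi(B)Q^T$. Maximum-volume coordinates are
the case of a suitable permutation matrix $Q$.
\end{remark}

\begin{remark}
Euclidean error bounds thus pass to the manifold with their constants
unchanged. Let $f=\varphi^Q\circ g$ on an interval of length $h$. Let
$\hat f_L$ and $\hat f_H$ be the images under $\varphi^Q$ of the linear and the
cubic Hermite interpolant of $g$ at the endpoints. If $g$ is of class $C^2$,
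respectively $C^4$, then on the whole interval
\[
  \dist\bigl(f(t),\hat f_L(t)\bigr)\le\frac{h^2}{8}\max_s\normF{g''(s)},
  \qquad
  \dist\bigl(f(t),\hat f_H(t)\bigr)\le\frac{h^4}{384}\max_s\normF{g^{(4)}(s)}.
\]
Indeed, the scalar remainder formulas, applied to $s\mapsto\tr(Z^Tg(s))$ for
all $Z$ with $\normF{Z}=1$, give these bounds for the coordinate errors, and
\eqref{eq:main} transfers them.
\end{remark}

\subsection{The exact conditioning of the parameterization}\label{sec:cond}

The equality in \eqref{eq:shear} also determines the condition numbers that
enter \eqref{eq:M}.

\begin{lemma}\label{lem:cond}
Let $\sigma$ be the smallest of the $\min\{p,n-p\}$ singular values of
$B\in\R^{(n-p)\times p}$. Then
\[
  \cond_0(\varphi,B)=
  \begin{cases}
    (1+\sigma^2)^{-1/2},& n\ne2p,\\
    (1+\sigma^2)^{-1},& n=2p.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Take $\tilde B=B+t\Delta$ in \eqref{eq:shear}, divide by $t>0$ and let
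$t\to0$. With
$D=\left(\begin{smallmatrix}0&0\\\Delta&0\end{smallmatrix}\right)$, this gives
\[
  \|d\varphi_B(\Delta)\|_0^2=\normF{(I-P)DP}^2=\tr\bigl(D^T(I-P)DP\bigr).
\]
The upper left block of $P$ is $(I_p+B^TB)^{-1}$. The lower right block of
$I-P$ is $I_{n-p}-B(I_p+B^TB)^{-1}B^T=(I_{n-p}+BB^T)^{-1}$. We arrive at the
classical formula \cite{Wong67}
\begin{equation}\label{eq:metric}
  \|d\varphi_B(\Delta)\|_0^2
  =\tr\bigl(\Delta^T(I_{n-p}+BB^T)^{-1}\Delta\,(I_p+B^TB)^{-1}\bigr).
\end{equation}
Choose orthonormal bases with $BB^Tu_i=\mu_iu_i$ and $B^TBv_j=\lambda_jv_j$.
Then
\[
  \|d\varphi_B(\Delta)\|_0^2
  =\sum_{i,j}\frac{(u_i^T\Delta v_j)^2}{(1+\mu_i)(1+\lambda_j)},
  \qquad
  \normF{\Delta}^2=\sum_{i,j}(u_i^T\Delta v_j)^2,
\]
so $\cond_0(\varphi,B)^{-2}=(1+\min_i\mu_i)(1+\min_j\lambda_j)$. If $B$ is
square, both minima equal $\sigma^2$. Otherwise one is $\sigma^2$ and the other
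is $0$.
\end{proof}

\begin{remark}
No constant $C<1$ satisfies
$\dist(\varphi(B),\varphi(\tilde B))\le C\normF{B-\tilde B}$ for all
$B,\tilde B$ near $0$. A curve is at least as long as its chord, so
\eqref{eq:metric} at $B=0$ gives, for $\normF{\Delta}=1$ and $t\downarrow0$,
\[
  \dist\bigl(\varphi(0),\varphi(t\Delta)\bigr)
  \ge\|\varphi(t\Delta)-\varphi(0)\|_0=t+\mathcal O(t^2).
\]
\end{remark}

\subsection{The retraction property}\label{sec:retraction}

Any $P\in\Gr(n,p)$ can be written as $P=Q\diag(I_p,0)Q^T$ with $Q$ orthogonal.
The tangent vectors at $P$ are then the matrices
$X=Q\left(\begin{smallmatrix}0&\Delta^T\\\Delta&0\end{smallmatrix}\right)Q^T$
with $\Delta\in\R^{(n-p)\times p}$, and this block form shows that $XP+PX=X$.
Set $R_P(X)=\varphi^Q(\Delta)$. The next statement is \cite[Theorem 1]{JZ25}.
In terms of basis matrices, $R$ is the standard Grassmann retraction of
\cite[Section 4.1]{AMS08}.

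\begin{theorem}
The map $R$ is independent of the choice of $Q$ and is a retraction: it is
smooth on the tangent bundle, $R_P(0)=P$, and $d(R_P)_0$ is the identity.
\end{theorem}

\begin{proof}
We claim that
\[
  R_P(X)=(I+X)\,P\,(I+X^2)^{-1}(I+X).
\]
For $Q=I$ we have $P(I+X^2)^{-1}=\diag\bigl((I_p+\Delta^T\Delta)^{-1},0\bigr)$,
so the claim is \eqref{eq:phi}. Conjugation by $Q$ gives the general case. The
right-hand side does not involve $Q$. It is smooth in $(P,X)$, because $I+X^2$
is positive definite for symmetric $X$. Lastly,
\[
  R_P(tX)=P+t(XP+PX)+\mathcal O(t^2)=P+tX+\mathcal O(t^2).\qedhere
\]
\end{proof}

\section{Summary and outlook}\label{sec:summary}

Within any one of the charts considered here, the Riemannian interpolation
error in the canonical metric is at most the Frobenius norm of the coordinate
error. This contains the error theorem of \cite{JZ25}, needs no smallness
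assumption, and lowers the uniform constant from $\sqrt{5/2}+1$ to the optimal
value $1$.

The result concerns only the return from coordinates to the manifold. The chart
$\varphi^{-1}$ can be arbitrarily ill-conditioned, as \eqref{eq:metric} shows
for large $B$, and the coordinate curve may then have large derivatives. A
good choice of chart, such as the maximum-volume choice of \cite{JZ25}, remains
important for this reason.

The length estimate in the proof of Theorem~\ref{thm:main} is not specific to
$\Gr(n,p)$. For any smooth parameterization of a Riemannian manifold on a
convex domain, it turns a bound on the condition number into a distance bound
with the same constant, without information on curvature.

\begin{thebibliography}{99}

\bibitem{JZ25}
Jensen, R., Zimmermann, R.: Maximum volume coordinates for Grassmann
interpolation: Lagrange, Hermite, and errors. arXiv:2506.01574 (2025).
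Statement numbers refer to the version of June 2025.

\bibitem{HM94}
Helmke, U., Moore, J.B.: Optimization and Dynamical Systems. Springer, London
(1994)

\bibitem{AEM07}
Attali, D., Edelsbrunner, H., Mileyko, Y.: Weak witnesses for Delaunay
triangulations of submanifolds. In: Proceedings of the 2007 ACM Symposium on
Solid and Physical Modeling, pp.~143--150 (2007)

\bibitem{JZ26}
Jensen, R., Zimmermann, R.: Conditioning and interpolation error bounds for
second-order Stiefel retractions with closed-form inverses. arXiv:2608.28073
(2026)

\bibitem{Niu26}
Niu, Q., Jiang, W., Fei, J., Xiong, R., Li, Y.: Stable high-order interpolation
on the Grassmann manifold by maximum-volume coordinates and Arnoldi
orthogonalization. arXiv:2603.23858 (2026)

\bibitem{Xu20}
Xu, X.: On the perturbation of an $L^2$-orthogonal projection. Journal of
Computational and Applied Mathematics \textbf{368} (2020). arXiv:1809.00200

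\bibitem{SS90}
Stewart, G.W., Sun, J.-G.: Matrix Perturbation Theory. Academic Press, Boston
(1990)

\bibitem{Kato76}
Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin
(1976)

\bibitem{Wong67}
Wong, Y.-C.: Differential geometry of Grassmann manifolds. Proceedings of the
National Academy of Sciences of the USA \textbf{57}, 589--594 (1967)

\bibitem{BZA24}
Bendokat, T., Zimmermann, R., Absil, P.-A.: A Grassmann manifold handbook:
Basic geometry and computational aspects. Advances in Computational Mathematics
\textbf{50}, 6 (2024)

\bibitem{AMS08}
Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix
Manifolds. Princeton University Press, Princeton (2008)

\end{thebibliography}

\end{document}
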